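\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Near-Optimal Data-Privacy for Distributed Nonconvex Optimization over Fully Observed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial proxies allow a network to find the global minimum of an average of nonconvex univariate objectives. The existing $(\alpha,\beta)$-data-privacy guarantee for this approach rests on messages that the adversary fails to intercept, and its disclosure probability $\beta$ does not vanish with the estimation error $\alpha$. We remove both limitations and determine the best possible guarantee up to logarithms. Our algorithm adds noise proportional to the optimality gap, so that the noise fades only near global minimizers. It surely returns an $\epsilon$-optimal solution in $O(\log(1/\epsilon))$ rounds over time-varying directed graphs. Suppose that $d+1$ coefficients of a local proxy are uncertain, with $d$ even. An adversary that reads every message and colludes with all other agents estimates this proxy within $\alpha$ with probability at most
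$\alpha^{d+1}(\alpha+\sqrt{\epsilon})^{-1}(\alpha+\epsilon)^{-(d+2)/4}$,
up to a constant and a power of $\log(1/\epsilon)$. We prove a matching lower bound for all algorithms. For $\epsilon\le\alpha^2$ the rate is $\alpha^{(3d-2)/4}$. Thus about three quarters of the degrees of freedom of each objective can be protected without a single secure link, and no more.
\end{abstract}

\section{Introduction}
In distributed optimization, agents minimize the average of their objectives by exchanging messages with neighbors. The objectives may encode costs, demands, or personal records, and the messages can expose them. The risk is greatest when a global minimum of a nonconvex problem is sought, since every part of the domain must then be examined.

\subsection{Motivations}
He, He, Chen, and Guan \cite{cpca} solve univariate nonconvex problems by averaging Chebyshev proxies of the local objectives. Their algorithm PR-CPOA \cite{source} adds privacy and tolerates time-varying directed links. Its adversary hears everything that a target agent sends, but in each round hears everything that the agent receives with probability at most $p<1$. The main privacy result \cite[Theorem~3]{source} bounds the probability $\beta$ of estimating the target's coefficient vector within $\alpha$.

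Two questions remain open. First, that result gives nothing when $p=1$, and for $p<1$ its bound stays away from zero as $\alpha\to0$. Stronger private averaging protocols \cite{gao,gupta} do not help when $p=1$. Once the average proxy has been computed, an adversary that knows the other proxies recovers the remaining one by subtraction. Is there an accurate algorithm that is private when nothing is hidden from the adversary? Second, the result has no converse. What is the least disclosure probability that global optimization permits?

\subsection{Contributions}
We propose a Gap-Shaped Chebyshev-Proxy-based Optimization Algorithm (GS-CPOA), which never computes the average proxy. At a point whose objective value exceeds the minimum by $v$, the agents learn that value only to a precision of order $v$. Our results are expressed through
\begin{equation}\label{eq:Gamma}
\Gamma_d(\alpha,\epsilon)=\frac{\alpha^{d+1}}{(\alpha+\sqrt{\epsilon})\,(\alpha+\epsilon)^{(d+2)/4}},
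\end{equation}
where $d$ is even and $d+1$ is the number of coefficients of which the adversary is uncertain.
\begin{itemize}
\item We prove that GS-CPOA has disclosure probability at most $\Gamma_d(\alpha,\epsilon)$, up to a constant and a power of $\log(1/\epsilon)$, even if all links are tapped and all other agents collude (Theorem~\ref{thm:privacy}). This removes the hypothesis $p<1$ of \cite{source} and gives a bound that vanishes with $\alpha$. The bound does not depend on the other objectives, the degrees of the proxies, or the graphs.
\item We prove that no $\epsilon$-accurate algorithm improves on \eqref{eq:Gamma} by more than such a factor, for any $\alpha$ and $\epsilon$ (Theorem~\ref{thm:converse}). The converse allows real-valued messages and any number of rounds. The loss of one quarter of the exponent comes from near ties between local minima, so it is a cost of nonconvexity.
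\item We retain sure $\epsilon$-optimality, distributed stopping, and a logarithmic number of rounds over time-varying directed graphs (Theorems~\ref{thm:accuracy} and~\ref{thm:complexity}). If some messages do escape the adversary, $K$ rounds of masking gain a further factor $p^K$, down to the order of a blind guess (Corollary~\ref{cor:masks}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:problem} sets up the problem and the adversaries. Section~\ref{sec:design} describes GS-CPOA, and Section~\ref{sec:analysis} states its guarantees and the converse. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Problem Description and Preliminaries}\label{sec:problem}
There are $N\ge2$ agents. In round $t$ they communicate over a directed graph $\mathcal G^t$ with self-loops, and each knows its out-degree. The graph sequence is fixed and is known to the adversary. Table~\ref{tab:notation} lists the main symbols.

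\begin{table}[t]
\centering
\caption{Main Notation}\label{tab:notation}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$\cP_n$ & real polynomials of degree at most $n$\\
$\|z\|_\infty$, $\|z\|_1$ & maximum of $|z|$ on $X$; $\ell_1$ norm of the Chebyshev coefficients of $z$\\
$p_i$, $m_i$, $m$ & proxy of agent $i$; its degree; $\max_i m_i$\\
$\bar p$, $v$ & average proxy; its optimality gap $\bar p-\min_X\bar p$\\
$\epsilon,\alpha\in(0,1/2]$ & optimization error; estimation error of the adversary\\
$L$ & $\log(2/\epsilon)$\\
$C$, $c$ & positive constants that depend only on $d$ and $N$ and may change between lines\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem Description}
The agents seek
\begin{equation}\label{eq:problem}
f^*=\min_{x\in X}f(x),\qquad f=\frac1N\sum_{i=1}^N f_i,\qquad X=\bigcap_{i=1}^N X_i .
\end{equation}

\begin{assumption}\label{as:obj}
Each $X_i$ is a compact interval on which $f_i$ is Lipschitz, and $X$ has positive length.
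\end{assumption}

\begin{assumption}\label{as:net}
For some $B$ and every $l\ge0$, the union of $\mathcal G^{lB},\dots,\mathcal G^{(l+1)B-1}$ is strongly connected. The agents know an integer $U\ge NB$.
\end{assumption}

This is the setting of \cite{source}, where a bound on $(N-1)B$ is known; twice that bound serves as $U$. The agents find $X$ by max/min consensus, and we rescale it to $[-1,1]$. Inequalities between functions are pointwise on $X$, and minima of functions are over $X$ unless stated otherwise.

An \emph{algorithm} specifies each message and output of an agent as a measurable function of its objective, its private random source, a public random source, and the messages it has received. The random sources are independent of each other and of the objectives. The algorithm is \emph{$\epsilon$-accurate} if, almost surely, every agent $i$ stops and returns $\hat x_i\in X$ and $\hat f_i$ with
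\begin{equation}\label{eq:accurate}
|\hat f_i-f^*|\le\epsilon,\qquad f(\hat x_i)\le f^*+\epsilon .
\end{equation}

\subsection{Preliminaries}
\textit{Consensus Protocols:}
Any $U$ consecutive rounds contain $N-1$ complete windows of Assumption~\ref{as:net}, and hence a time-respecting path between any two agents. Max consensus therefore ends within $U$ rounds. In push-sum \cite{kempe}, each agent splits its state equally among its out-neighbors, itself included, and adds up the shares it receives.

\textit{Self-Concordant Barriers:}
Let $\mathcal K\subset\mathbb R^\nu$ be closed and convex, with nonempty interior and containing no line. It has a $\nu$-self-concordant barrier $\Psi$ \cite[Theorem~2]{leeyue}, namely the universal barrier of \cite{nn}. We use the following properties \cite[Secs.~4.1--4.2]{nesterov}. The function $\Psi$ is $C^3$ on the interior of $\mathcal K$, its Hessian is positive definite, and at every interior point $z$,
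\begin{equation}\label{eq:barrier}
\nabla^2\Psi(z)[e,e]\le1\ \Rightarrow\ z+e\in\mathcal K,\qquad\quad
z+e\in\mathcal K\ \Rightarrow\ \nabla\Psi(z)[e]\le\nu .
\end{equation}
Barriers appear only in the analysis.

\subsection{Models of Adversaries}
All agents follow the protocol, and adversaries have unlimited computing power. Fix a target agent $i$.

The \emph{full-view adversary} sees the public source, every message in the network, and the objectives and random sources of all agents other than $i$.

The \emph{$p$-eavesdropper} sees the public source and every message sent by agent $i$. In each round, with probability $p$, it also sees all messages that $i$ receives from other agents. Otherwise it misses at least one of them. Interceptions are independent across rounds and independent of all other data. For $p<1$, this adversary satisfies \cite[Assumption~4]{source}.

We prove the main guarantee against the full-view adversary and the converse against the weaker eavesdropper.

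\subsection{Privacy Requirement}
The secret is the coefficient vector of the proxy $p_i$ of $f_i$. Following \cite{hecai,source}, we measure privacy by the success probability of the best estimator.

\begin{definition}
The disclosure probability of agent $i$ is $\beta_i(\alpha)=\sup_{\hat p}\Pr\{\|\hat p-p_i\|_1\le\alpha\}$, where $\hat p$ ranges over the measurable functions of the adversary's view. An algorithm achieves $(\alpha,\beta)$-data-privacy for agent $i$ if $\beta_i(\alpha)\le\beta$.
\end{definition}

This probability is averaged over views, just as \cite[Theorem~3]{source} averages over interceptions. By Markov's inequality, the disclosure probability conditional on the view exceeds $\beta/t$ with probability at most $t$.

No privacy is possible if $p_i$ is known in advance. In \cite{source}, prior ignorance is modeled by a uniform guess from a large domain. We state it as a bound on the prior density.

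\begin{assumption}\label{as:prior}
Let $d$ be even, $2\le d\le m_i$, and let $u\in\cP_d$ consist of the terms of orders $0,\dots,d$ in the Chebyshev expansion of $p_i$. Given $m_i$, $p_i-u$, and the other objectives, the coefficient vector of $u$ lies in a translate of $[-1,1]^{d+1}$ and has density at most $\rho$.
\end{assumption}

The side of the cube only fixes the unit in which objectives are measured. The assumption holds, for example, if $f_i$ is any Lipschitz function plus an independent polynomial with coefficients uniform on the cube, and $p_i$ is its interpolant of a fixed degree $m_i\ge d$.

\section{Design of GS-CPOA}\label{sec:design}
After building their proxies, the agents run stages $s=0,\dots,S$. We set
\[
S=\lceil\log_2(1/\epsilon)\rceil,\qquad \delta_s=2^{-s},\qquad \eta=1/40 .
\]
In stage $s$ they share a positive polynomial $w^s$, called the \emph{envelope}, which bounds the noise. Initially $w^0\equiv1$. The algorithm does not need to know $\alpha$, $d$, or $\rho$. Every choice left open below is made by a fixed deterministic, measurable rule.

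\subsection{Construction of Local Proxies}
As in \cite{cpca,source}, agent $i$ takes a Chebyshev interpolant $p_i\in\cP_{m_i}$ of sufficiently high degree that
\begin{equation}\label{eq:proxy}
\|p_i-f_i\|_\infty\le\epsilon/3 .
\end{equation}
A polynomial objective serves as its own proxy.

\subsection{Privacy-Preserving Information Dissemination}
$\bullet$ \textit{Step 1: A Basis Adapted to the Envelope}

Start from $\pi_0=1$. For $j=0,\dots,m_i$, choose $t_j>0$ and $\xi_j\in X$ with
\begin{equation}\label{eq:leja}
t_j|\pi_j|\le w^s,\qquad t_j|\pi_j(\xi_j)|\ge w^s(\xi_j)/2,
\end{equation}
and put $e_j^s=t_j\pi_j$ and $\pi_{j+1}=(x-\xi_j)\pi_j$. This amounts to maximizing $|\pi_j|/w^s$ within a factor of two. The $\xi_j$ are approximate weighted Leja points \cite{safftotik}.

$\bullet$ \textit{Step 2: Addition of Gap-Shaped Noise}

Agent $i$ draws independent $\zeta_{ij}^s$, uniform on $[-1,1]$, and forms
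\begin{equation}\label{eq:noise}
\tilde p_i^s=p_i+\eta\sum_{j=0}^{m_i}\frac{\zeta_{ij}^s}{(j+1)(j+2)}\,e_j^s .
\end{equation}
By \eqref{eq:leja}, $|\tilde p_i^s-p_i|\le\eta w^s$. The proxy enters the messages only through the polynomials $\tilde p_i^s$.

$\bullet$ \textit{Step 3: Push-Sum with Distributed Stopping}

Agent $i$ keeps a polynomial $\chi_i$ and a weight $y_i$, initially $0$ and $1$, from one stage to the next. It adds $\tilde p_i^s-\tilde p_i^{s-1}$ to $\chi_i$, where $\tilde p_i^{-1}=0$. The agents then repeat the following \emph{epoch} of $3U$ rounds.
\begin{enumerate}
\item Run push-sum on $(\chi_i,y_i)$ for $U$ rounds, and set $r_i=\chi_i/y_i$.
\item Run max consensus for $U$ rounds on the $r_i$, ordered lexicographically by coefficients. Call the common result $q$.
\item Each agent casts a vote. It must accept if $|r_i-q|\le\eta w^s/2$, and may accept only if $|r_i-q|\le\eta w^s$. Run min consensus on the votes for $U$ rounds.
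\end{enumerate}
When all agents accept, they set $q^s=q$.

\subsection{Polynomial Optimization and Envelope Update}
Every agent computes the same point $x^s\in X$ with $q^s(x^s)\le\min q^s+\eta\delta_s$, and sets
\begin{equation}\label{eq:update}
w^{s+1}=q^s-q^s(x^s)+\delta_{s+1}.
\end{equation}
Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{GS-CPOA at agent $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $f_i$, $X_i$, $U$, $\epsilon$
\STATE Find $X$ and a proxy satisfying \eqref{eq:proxy}. Set $w^0=1$, $\chi_i=0$, $y_i=1$, $\tilde p_i^{-1}=0$.
\FOR{$s=0,\dots,S$}
\STATE Build the basis \eqref{eq:leja} and draw $\tilde p_i^s$ by \eqref{eq:noise}.
\STATE Add $\tilde p_i^s-\tilde p_i^{s-1}$ to $\chi_i$. Run epochs until some $q^s$ is accepted by all.
\STATE Compute $x^s$, and obtain $w^{s+1}$ by \eqref{eq:update}.
\ENDFOR
\RETURN $\hat x_i=x^S$ and $\hat f_i=q^S(x^S)$.
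\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}
\subsection{Accuracy}
The envelope follows the optimality gap $v=\bar p-\min\bar p$ of the average proxy.

\begin{lemma}\label{lem:envelope}
Under Assumption~\ref{as:net}, for all proxies and all values of the $\zeta_{ij}^s$ in $[-1,1]$, every stage terminates and
\begin{equation}\label{eq:envelope}
\tfrac12(v+\delta_s)\le w^s\le2(v+\delta_s),\qquad 1\le s\le S .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:accuracy}
Under Assumptions~\ref{as:obj} and~\ref{as:net}, GS-CPOA is $\epsilon$-accurate.
\end{theorem}
\begin{proof}
Both statements are proved in Appendix~\ref{app:accuracy}.
\end{proof}

The upper bound in \eqref{eq:envelope} gives accuracy. The lower bound keeps the noise large away from the global minimizers, and gives privacy.

\subsection{Data-Privacy}
\begin{theorem}\label{thm:privacy}
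Under Assumptions~\ref{as:obj}--\ref{as:prior}, for all $\alpha,\epsilon\in(0,1/2]$, GS-CPOA achieves $(\alpha,\beta)$-data-privacy for agent $i$ against the full-view adversary, with
\begin{equation}\label{eq:upper}
\beta=C\rho\,L^{3d/2+2}\,\Gamma_d(\alpha,\epsilon).
\end{equation}
This remains true if the adversary is also told $m_i$ and $p_i-u$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:privacy}.
\end{proof}

A single run gives \eqref{eq:upper} simultaneously for every $\alpha$, and for every agent and every $d$ satisfying Assumption~\ref{as:prior}. Restricting to even $d$ costs at most one coefficient, and the degrees used in \cite{source} are powers of two. The next result shows that the rate is optimal.

\begin{theorem}\label{thm:converse}
Let $d\ge2$ be even, and let $f_j=p_j\in\cP_d$, $j=1,\dots,N$, have independent Chebyshev coefficients uniform on $[-1,1]$. For all $\alpha,\epsilon\in(0,1/2]$, every graph sequence, every $\epsilon$-accurate algorithm, and any two agents $i\ne j$, the disclosure probabilities against their $1$-eavesdroppers satisfy
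\begin{equation}\label{eq:lower}
\beta_i(\alpha)+\beta_j(\alpha)\ge c\,L^{-(d-2)/2}\,\Gamma_d(\alpha,\epsilon).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

For this prior, the least achievable value of $\max_i\beta_i(\alpha)$ is therefore $\Gamma_d(\alpha,\epsilon)$, up to constants and powers of $L$. The converse involves two agents because one chosen agent could collect the other objectives and announce the answer.

The exponent for $\epsilon\le\alpha^2$ has the following informal explanation. A polynomial of degree $d=2k$ can have $k$ interior local minima, and their values agree within $\alpha$ with probability about $\alpha^{k-1}$. To identify the lowest one, some agent must reveal its $k$ values and its slope at the winner to precision $\alpha$. It must also reveal its slopes at the $k-1$ losers to precision $\sqrt\alpha$. The adversary then guesses each of those slopes with probability $\sqrt\alpha$, and the one remaining coefficient with probability $\alpha$. The product is $\alpha^{k-1}\alpha^{(k-1)/2}\alpha=\alpha^{(3d-2)/4}$.

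\subsection{Further Discussions on Privacy}
$\bullet$ \textit{Comparison with Averaging.}
In \cite[Theorem~3]{source}, the factor contributed by each coefficient is at least $p^{K_2-K_1+1}$ for every $\alpha$, where $K_1$ and $K_2$ mark the ends of the insertion and subtraction phases. Moreover, a $p$-eavesdropper that hears rounds $0,\dots,K_2$ of PR-CPOA sees every insertion and subtraction, and recovers the whole vector. Hence $\beta_i(\alpha)\ge p^{K_2+1}$ for PR-CPOA, whatever the degree. In particular, the product formula in that theorem can understate the risk for large $m_i$, because the coefficients travel in the same messages.

A similar floor applies to any algorithm in which an agent other than $i$ learns $\bar p$ within $\alpha/N$ in $\|\cdot\|_1$. The full-view adversary then succeeds surely. For independent objectives, so does the $1$-eavesdropper (Step~1 of Appendix~\ref{app:converse}). Thus $\beta_i(\alpha)\ge p^T$ against the $p$-eavesdropper if the algorithm ends within $T$ rounds. Table~\ref{tab:compare} summarizes the comparison.

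\begin{table}[t]
\centering
\caption{Largest Disclosure Probability for the Prior of Theorem~\ref{thm:converse} and $\epsilon\le\alpha^2$ (Tildes Hide Powers of $L$)}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Algorithm & Full view & $p$-eavesdropper & Rounds\\
\midrule
PR-CPOA \cite{source} & $1$ & $\ge p^{K_2+1}$ & $O(\log(m/\epsilon))$\\
Any that delivers $\bar p$ within $\alpha/N$ & $1$ & $\ge p^T$ & $T$\\
GS-CPOA & $\tilde O(\alpha^{(3d-2)/4})$ & $\tilde O(\alpha^{(3d-2)/4})$ & $O(\log(1/\epsilon))$\\
Any $\epsilon$-accurate algorithm & $\tilde\Omega(\alpha^{(3d-2)/4})$ & $\tilde\Omega(p^T\alpha^{(3d-2)/4})$ & $T$\\
\bottomrule
\end{tabular}
\end{table}

$\bullet$ \textit{Use of Missed Messages.}
GS-CPOA can be combined with zero-sum masks \cite{gupta}. In each of $K$ preliminary rounds, every agent sends to each other out-neighbor a fresh polynomial in $\cP_d$ with coefficients uniform on $[-1,1]^{d+1}$. It subtracts from its proxy what it sends and adds what it receives. The average proxy, and hence the accuracy, is unchanged.

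\begin{corollary}\label{cor:masks}
Let Assumptions~\ref{as:obj} and~\ref{as:net} hold, let the objectives be independent, and let Assumption~\ref{as:prior} hold for every agent. With $K$ rounds of masking, GS-CPOA satisfies, against the $p$-eavesdropper,
\[
\beta_i(\alpha)\le C\rho^2\alpha^{d+1}+C\rho\,p^K L^{3d/2+2}\,\Gamma_d(\alpha,\epsilon).
\]
Conversely, in the setting of Theorem~\ref{thm:converse}, every $\epsilon$-accurate algorithm that ends within $T$ rounds satisfies, against $p$-eavesdroppers,
\[
\max_i\beta_i(\alpha)\ge c\,\alpha^{d+1}+c\,p^T L^{-(d-2)/2}\,\Gamma_d(\alpha,\epsilon).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:masks}.
\end{proof}

The two powers of $p$ differ by the number of rounds spent on optimization, and we do not claim that $p^K$ is optimal.

$\bullet$ \textit{Scope.}
Like that of \cite{source}, our guarantee concerns reconstruction of the coefficient vector and is not differential privacy. The full-view adversary necessarily learns the value of $f_i$ near the minimizer. We do not try to hide the degree $m_i$, and we have not optimized the dependence of the constants on $d$ and $N$.

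\subsection{Complexity}
\begin{theorem}\label{thm:complexity}
GS-CPOA ends within $O(\log(1/\epsilon))$ rounds, with at most $m+2$ numbers per message. It evaluates the objectives only to build the proxies. Each agent solves $O((m+1)\log(1/\epsilon))$ univariate problems, each of which approximately optimizes a ratio of two polynomials of degree at most $m$. The implied constants depend only on $N$, $U$, and $\max_i\|f_i\|_\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

In terms of $m$ and $\epsilon$, the orders of communication and function evaluations are no larger than those of PR-CPOA. The price is local computation, since PR-CPOA solves only one polynomial optimization problem per agent.

\section{Related Work}\label{sec:related}
One line of work hides local data behind perturbations that cancel across agents or over time. It includes private consensus \cite{mo,gao}, function sharing \cite{gupta}, incremental injection \cite{sabater}, and PR-CPOA \cite{source}, which is the closest predecessor of this paper. Such perturbations protect an agent only if part of its communication is unobserved. We take from \cite{cpca,source} the use of proxies, push-sum, and stopping by max/min consensus. Feeding increments into push-sum is the tracking device used in \cite{nedic}.

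A second line uses noise that does not cancel and allows all links to be observed. It includes decaying noise on iterates \cite{huang} and perturbation of the objectives in convex \cite{nozari} and nonconvex \cite{khajenejad} problems. These methods give up accuracy for privacy. The method of \cite{wangbasar} combines privacy with convergence and the avoidance of saddle points, but does not certify a global minimum. Our noise is a functional perturbation in the sense of \cite{nozari}, reshaped at each stage. Refining only near-optimal regions is a familiar principle of global optimization \cite{munos}.

Limits on privacy without secure links go back to the characterization of privately computable two-party functions \cite{kushilevitz}. Approximate privacy, including the benefit of bisection protocols, is studied in \cite{feigenbaum}. The recent paper \cite{yu} bounds the mutual information leaked by maximum and median consensus under a global eavesdropper. Our converse starts from the rectangle property of transcripts, which is standard in this area. We are not aware of an earlier determination of the optimal disclosure probability for global nonconvex optimization.

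Finally, the sets of perturbations in our analysis are Macbeath regions of a convex set of polynomials. Such regions are classical in convex approximation \cite{barany,vernicos}. The triangular coordinates in Lemma~\ref{lem:integral} are modeled on canonical moments \cite{dette}.

\section{Conclusion}\label{sec:conclusion}
Shaping the noise by the optimality gap makes distributed global optimization private even when the whole network is observed. The resulting disclosure probability, $\Gamma_d(\alpha,\epsilon)$, is optimal among all $\epsilon$-accurate algorithms up to constants and powers of $\log(1/\epsilon)$. It remains open to find the exact logarithmic factor, to treat algorithms that may fail with small probability, and to extend the result to multivariate objectives.

\appendices
\section{Proofs of Lemma~\ref{lem:envelope} and Theorem~\ref{thm:accuracy}}\label{app:accuracy}
$\bullet$ \textit{Step 1: Termination of a Stage}

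Let $\lambda=N^{-U}$. The product $A$ of the push-sum matrices over $U$ rounds is column stochastic, and its entries are at least $\lambda$. Since $\sum_i y_i=N$, we have $\lambda N\le y_i\le N$ at the start and end of every epoch. In one epoch the vector $(r_i)$ is multiplied by the row stochastic matrix with entries $A_{ij}y_j/(Ay)_i\ge\lambda^2$. Hence the spread
\[
\Delta(x)=\max_i r_i(x)-\min_i r_i(x)
\]
is multiplied by at most $1-\lambda^2$ at every $x$. The polynomial $q$ is one of the $r_i$, so all agents accept once $\Delta\le\eta w^s/2$.

By \eqref{eq:update}, $w^{s+1}\ge\delta_{s+1}-\eta\delta_s>0$. Thus every stage terminates. This argument does not use \eqref{eq:noise}, so the run is well defined for arbitrary polynomials $\tilde p_i^s$.

$\bullet$ \textit{Step 2: The Envelope}

Push-sum preserves sums, so $\frac1N\sum_i\tilde p_i^s=\sum_i(y_i/N)r_i$. On acceptance, this convex combination is within $\eta w^s$ of $q^s$. Therefore $|q^s-\bar p|\le2\eta w^s$.

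Suppose that $w^s\le2(v+\delta_s)$, as is true for $s=0$. With $\bar p^*=\min\bar p$, we get
\begin{equation}\label{eq:q}
|q^s-\bar p^*-v|\le4\eta(v+\delta_s).
\end{equation}
Since $\min v=0$, it follows that $|\min q^s-\bar p^*|\le4\eta\delta_s$, and so $|q^s(x^s)-\bar p^*|\le5\eta\delta_s$. Then
\[
|w^{s+1}-v-\delta_{s+1}|\le4\eta v+18\eta\delta_{s+1}\le\tfrac12(v+\delta_{s+1}).
\]
Induction proves \eqref{eq:envelope}.

$\bullet$ \textit{Step 3: The Output}

We have $|q^S(x^S)-\bar p^*|\le\delta_S/8$. Evaluating \eqref{eq:q} at $x^S$ gives $(1-4\eta)v(x^S)\le9\eta\delta_S$, that is, $v(x^S)\le\delta_S/4$. Since $\delta_S\le\epsilon$ and $\|\bar p-f\|_\infty\le\epsilon/3$, the two errors in \eqref{eq:accurate} are at most $\epsilon/8+\epsilon/3$ and $\epsilon/4+2\epsilon/3$. \qed

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
Volumes and determinants on $\cP_n$ refer to monomial coordinates. Passing to Chebyshev coordinates changes volumes and norms by factors that depend only on $n$. For a continuous function $V>0$ on $X$, define
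\[
\sigma_j(V)=\max\{t:\ t|\pi|\le V\text{ for some monic }\pi\text{ of degree }j\},
\]
\[
M(V)=\{z\in\cP_d:|z|\le V\},\qquad \psi(V)=\prod_{j=0}^d\min\{1,\alpha/\sigma_j(V)\}.
\]
Each $\sigma_j$ is monotone and homogeneous in $V$, and $\sigma_j(V)\ge\sigma_0(V)=\min V$.

Step~1 bounds the disclosure probability by an integral of $\psi$. Step~2 proves a general integral inequality, and Step~3 applies it.

\medskip
$\bullet$ \textit{Step 1: Reduction to an Integral}

Give the adversary $m_i$, $p_i-u$, all data of the other agents, and all $\zeta_{ij}^s$ with $j>d$, and condition on them. After a translation, $u$ lies in the coefficient cube $Q=[-1,1]^{d+1}$, and $N\bar p=u+g$ for a fixed continuous $g$. Put
\[
v_u=u+g-\min(u+g),\qquad V_u=\min\{v_u,1\}+\epsilon,\qquad Q^+=\{u\in\cP_d:\|u\|_\infty\le d+2\}.
\]
We claim that every estimator succeeds with conditional probability at most
\begin{equation}\label{eq:reduction}
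C\rho L^{d+1}\int_{Q^+}\psi(V_u)\ud u .
\end{equation}

Let $Y^s$ be $u$ plus the noise terms with $j\le d$ in \eqref{eq:noise}. The adversary's view is a function of $Y=(Y^0,\dots,Y^S)$. Given $u$ and the past, $Y^s$ is uniform on $u+E^s$, where
\[
E^s=\Big\{\eta\sum_{j=0}^d\frac{\zeta_j e_j^s}{(j+1)(j+2)}:\ |\zeta_j|\le1\Big\}
\]
depends only on $Y^0,\dots,Y^{s-1}$. By Step~1 of Appendix~\ref{app:accuracy}, $E^s$ is defined for every history.

If $z=\sum_{j\le d}c_je_j^s$ lies in $M(w^s)$, then evaluation at $\xi_j$ and \eqref{eq:leja} give $|c_j|/2\le1+\sum_{l<j}|c_l|$. Hence $|c_j|\le2\cdot3^j$, and
\begin{equation}\label{eq:contain}
c\,M(w^s)\subseteq E^s .
\end{equation}

Fix an estimator, and let $\hat u(Y)$ be the resulting estimate of $u$. Put $\kappa=1/(S+1)$, $\ell(Y)=\prod_s\vol(E^s)^{-1}$, and
\begin{align*}
G_Y&=\{u\in Q:\ \|u-\hat u(Y)\|_1\le\alpha,\ Y^s-u\in E^s\text{ for all }s\},\\
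H_Y&=\{u\in Q^+:\ Y^s-u\in(1+\kappa)E^s\text{ for all }s\}.
\end{align*}
The success probability is at most $C\rho\int\ell(Y)\vol(G_Y)\ud Y$. For every $u$, integrating over $Y^S,\dots,Y^0$ in this order gives
\[
\int\ell(Y)\mathbf 1\{u\in H_Y\}\ud Y\le(1+\kappa)^{(d+1)(S+1)}\le \exp(d+1).
\]
By Fubini's theorem, \eqref{eq:reduction} will follow from
\begin{equation}\label{eq:packing}
\vol(G_Y)\le C\kappa^{-(d+1)}\int_{H_Y}\psi(V_u)\ud u .
\end{equation}

To prove \eqref{eq:packing}, assume $G_Y\ne\emptyset$ and set $W=\min\{w^S,1\}$. Every $u\in G_Y$ can produce the history $Y$, so Lemma~\ref{lem:envelope} applies with $v=v_u/N$. As $\epsilon/2<\delta_S\le\epsilon$, it gives
\[
V_u/(4N)\le W\le2V_u,\qquad W\le4w^s\quad(0\le s\le S).
\]
By \eqref{eq:contain}, there is a constant $c_1\le1/8$ with $c_1M(W)\subseteq E^s$ for all $s$.

Let $u\in G_Y$ and $z\in\kappa c_1M(W)$. Then $u+z\in H_Y$. Also $|z|\le(v_u+\epsilon)/4$, so $\min(v_u+z)\ge-\epsilon/4$ and $v_{u+z}\le\frac54v_u+\frac\epsilon2$. Hence $V_{u+z}\le2V_u\le8NW$, and
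\begin{equation}\label{eq:psi}
\psi(V_{u+z})\ge c\,\psi(W).
\end{equation}

Choose $C_0$ so that any two points of $G_Y$ differ by less than $C_0\alpha$ in each monomial coefficient. Choose $z_j\in M(W)$ of degree $j$ with leading coefficient $\sigma_j(W)$. Let $Z$ consist of the polynomials
\[
\sum_{j=0}^d n_j\frac{C_0\alpha}{\sigma_j(W)}z_j,\qquad n_j\in\mathbb Z,\quad 0\le n_j\le\frac{\kappa c_1\sigma_j(W)}{(d+1)C_0\alpha}.
\]
Then $Z\subseteq\kappa c_1M(W)$, and $Z$ has at least $c\kappa^{d+1}/\psi(W)$ elements. Two of them differ by at least $C_0\alpha$ in the coefficient of $x^j$, where $j$ is the largest index at which their integers differ. The translates $G_Y+z$, $z\in Z$, are thus disjoint subsets of $H_Y$. Integrating \eqref{eq:psi} over them proves \eqref{eq:packing}.

\medskip
$\bullet$ \textit{Step 2: An Integral Inequality}

\begin{lemma}\label{lem:integral}
Let $k\ge0$, $R\ge1$, and $\epsilon\in(0,1/2]$, and let $h$ be any continuous function on $X$. Put $\Omega=\{z\in\cP_{2k}:\|z\|_\infty\le R,\ \epsilon\le z+h\le R\}$. Then
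\[
\int_\Omega\ \prod_{j<k}\sigma_j(z+h)^{-1/2}\prod_{j=k}^{2k}\sigma_j(z+h)^{-1}\ud z\le C(k,R)\log^{k+1}(2/\epsilon).
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $k$ and $R$. Write $V=z+h$, $\sigma_j=\sigma_j(V)$, and $\tau_j=\sigma_j(\sqrt V)$. On $\Omega$ we have $\epsilon\le\tau_j^2\le C$.

The set $\mathcal K=\{z\in\cP_{2k}:z+h\ge0\}$ is closed and convex, contains no line, and has interior $\{z:z+h>0\}$. Let $\Psi$ be its barrier, with $\nu=2k+1$. Apply \eqref{eq:barrier} to multiples of $\pm e$, and to arbitrarily large multiples of $e\ge0$. This gives
\begin{equation}\label{eq:barrier2}
\nabla^2\Psi(z)[e,e]\ge\|e/V\|_\infty^2,\qquad
|\nabla\Psi(z)[e]|\le\nu\|e/V\|_\infty,\qquad
\nabla\Psi(z)[e]\le0\ \text{ if }e\ge0 .
\end{equation}
By Gram--Schmidt, a positive definite form $H$ on $\cP_n$ satisfies
\begin{equation}\label{eq:gram}
\det H=\prod_{j=0}^n\min\{H[\pi,\pi]:\pi\text{ monic of degree }j\}.
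\end{equation}
In particular, $\det\nabla^2\Psi(z)\ge\prod_{j\le2k}\sigma_j^{-2}$. We now make two changes of variables.

\emph{First change of variables.} Let $\Lambda=-\nabla\Psi(z)$, a linear functional with moments $\mu_j=\Lambda(x^j)$. Since $\nabla^2\Psi$ is positive definite, $z\mapsto\Lambda$ is injective and has an open image. Every functional in this image is nonnegative on nonnegative polynomials. By openness, it is positive on the nonzero ones. Define
\[
a_j=\min_\pi\Lambda(\pi^2)\quad(j\le k),\qquad b_j=\min_\pi\Lambda\big((2+x)\pi^2\big)\quad(j<k),
\]
where $\pi$ ranges over monic polynomials of degree $j$. These are Schur complements in positive definite matrices, so they are smooth in the moments. Moreover, $a_j-\mu_{2j}$ depends only on moments of order below $2j$, and $b_j-\mu_{2j+1}$ only on moments of order below $2j+1$. Hence
\[
z\mapsto(a_0,b_0,a_1,\dots,b_{k-1},a_k)
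\]
is injective, and its Jacobian has absolute value $\det\nabla^2\Psi(z)$.

On $\Omega$, \eqref{eq:barrier2} gives $0\le a_j\le\nu\tau_j^{-2}\le\nu/\epsilon$. Since $1\le2+x\le3$, we also have $a_j\le b_j\le3a_j$. Thus $1+a_j$ and $1+b_j$ are at most $C\tau_j^{-2}$. Using $\int_a^{3a}(1+b)^{-1}\ud b\le\log3$, we obtain
\begin{equation}\label{eq:first}
\int_\Omega\frac{\tau_k^2\prod_{j<k}\tau_j^4}{\prod_{j\le2k}\sigma_j^2}\ud z
\le C\int_\Omega\frac{\det\nabla^2\Psi(z)\ud z}{\prod_{j\le k}(1+a_j)\prod_{j<k}(1+b_j)}
\le C\log^{k+1}(2/\epsilon).
\end{equation}

\emph{Second change of variables.} Let $\Phi(z)=\int_0^1\Psi(z+t)\ud t$, where $t$ is a constant polynomial. Its Hessian is positive definite on the interior of $\mathcal K$. For $z\in\Omega$ and every $x\in X$, \eqref{eq:barrier2} gives
\[
\nabla^2\Phi(z)[e,e]\ge\int_0^1\frac{e(x)^2\ud t}{(V(x)+t)^2}\ge\frac{e(x)^2}{(R+1)V(x)},\qquad
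|\nabla\Phi(z)[e]|\le\nu\|e\|_\infty\log(1+1/\epsilon).
\]
Restrict $\Phi$ to a translate of $\cP_k$. The gradient of the restriction is injective, and maps the corresponding slice of $\Omega$ into a cube of side $C\log(2/\epsilon)$ in $\mathbb R^{k+1}$. By \eqref{eq:gram}, its Jacobian is at least $c\prod_{j\le k}\tau_j^{-2}$. Integrating over each slice, and then over the remaining bounded coordinates, gives
\begin{equation}\label{eq:second}
\int_\Omega\prod_{j\le k}\tau_j^{-2}\ud z\le C\log^{k+1}(2/\epsilon).
\end{equation}

The Cauchy--Schwarz inequality, \eqref{eq:first}, and \eqref{eq:second} yield
\[
\int_\Omega\frac{\prod_{j<k}\tau_j}{\prod_{j\le2k}\sigma_j}\ud z\le C\log^{k+1}(2/\epsilon).
\]
It remains to show that $\tau_j^2\ge2^{-j}\sigma_j$. Take a monic $\pi$ of degree $j$ with $\sigma_j|\pi|\le V$. Moving each complex root to its nearest point of $X$ does not increase $|\pi|$ on $X$. We may therefore assume $|\pi|\le2^j$, and then $2^{-j}\sigma_j\pi^2\le V$.
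\end{proof}

$\bullet$ \textit{Step 3: Evaluation of the Integral}

Let $d=2k$ and $\delta=\alpha+\epsilon$. Normalize $\min g=0$, and replace $g$ by $\min\{g,2d+5\}$. For $u\in Q^+$ this does not change $V_u$, because $\min(u+g)\le d+2$ while $u+g\ge d+3$ wherever $g$ was truncated. Now $g$ and $v_u$ are bounded by $C$, so $V_u\ge c(v_u+\epsilon)$. It suffices to prove the two bounds
\begin{equation}\label{eq:two}
I:=\int_{Q^+}\psi(v_u+\epsilon)\ud u\le CL^{k+1}\frac{\alpha^{d+1}}{\sqrt\epsilon\,\delta^{(k+1)/2}},
\qquad\quad I\le CL^{k}\alpha^{(3k-1)/2}.
\end{equation}
Indeed, the first is at most $CL^{k+1}\Gamma_d$ when $\epsilon\ge\alpha^2$, and so is the second when $\epsilon\le\alpha^2$. Together with \eqref{eq:reduction}, this gives \eqref{eq:upper}.

\emph{First bound.} The function $v_u$ does not depend on the constant term of $u$. Given the other terms, the constant terms for which the resulting polynomial $z$ has $\min(z+g)\in[\epsilon/2,\epsilon]$ form an interval of length $\epsilon/2$. For such $z$ we have $z+g\le v_u+\epsilon$. Hence
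\[
I\le\frac C\epsilon\int_{\Omega'}\psi(z+g)\ud z,\qquad
\Omega'=\{z\in\cP_d:\|z\|_\infty\le C,\ \epsilon/2\le\min(z+g)\le\epsilon\}.
\]
On $\Omega'$, the numbers $\sigma_j=\sigma_j(z+g)$ satisfy $\sigma_0\le\epsilon$ and $\alpha+\sigma_j\ge\max\{\delta/2,\sigma_j\}$. Use $\min\{1,\alpha/\sigma_j\}\le2\alpha/(\alpha+\sigma_j)$, together with
\[
\alpha+\sigma_0\ge\frac\delta2\sqrt{\frac{\sigma_0}{\epsilon}},\qquad
\alpha+\sigma_j\ge\sqrt{\delta\sigma_j/2}\quad(1\le j<k),\qquad
\alpha+\sigma_j\ge\sigma_j\quad(j\ge k).
\]
This bounds $\psi(z+g)$ by $C\alpha^{d+1}\sqrt\epsilon\,\delta^{-(k+1)/2}$ times the integrand of Lemma~\ref{lem:integral}. That lemma, with $h=g$ and with $\epsilon/2$ in place of $\epsilon$, gives the first bound.

\emph{Second bound.} We factor out a double root at the minimizer. By equicontinuity, there is a finite set $\Xi\subset X$ with $\min_\Xi(u+g)\le\min_X(u+g)+\epsilon/2$ for all $u\in Q^+$. For $\xi\in\Xi$, let $Q_\xi$ be the convex set of those $u\in Q^+$ for which $\xi$ minimizes $u+g$ over $\Xi$. Let $J_\xi$ be the interval $\{u'(\xi):u\in Q_\xi\}$.

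We first show that
\begin{equation}\label{eq:slopes}
\sum_{\xi\in\Xi}|J_\xi|\le C .
\end{equation}
If $u\in Q_\xi$, $\tilde u\in Q_{\tilde\xi}$, and $\xi<\tilde\xi$, then
\[
\tilde u(\tilde\xi)-\tilde u(\xi)\le g(\xi)-g(\tilde\xi)\le u(\tilde\xi)-u(\xi).
\]
Let $C_2$ bound the second derivatives of the members of $Q^+$. Taylor's formula gives $\tilde u'(\tilde\xi)-C_2\tilde\xi\le u'(\xi)-C_2\xi$. The intervals $J_\xi-C_2\xi$ thus have disjoint interiors. They lie in a bounded interval, which proves \eqref{eq:slopes}.

Write $u\in Q_\xi$ as $a+b(x-\xi)+(x-\xi)^2z$ with $z\in\cP_{d-2}$. This substitution has unit Jacobian, and $|a|\le C$, $b\in J_\xi$, and $\|z\|_\infty\le C_3$ for a constant $C_3$. Define
\[
h(x)=\min\Big\{\frac{g(x)-g(\xi)+b(x-\xi)+\epsilon}{(x-\xi)^2},\ C_3+1\Big\},\qquad h(\xi)=C_3+1 .
\]
This function is continuous and does not depend on $a$ or $z$. Since
\[
\epsilon/2\le u+g-(u+g)(\xi)+\epsilon\le v_u+\epsilon,
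\]
we have $\epsilon/8\le z+h\le2C_3+1$ and $(x-\xi)^2(z+h)\le v_u+\epsilon$. The last inequality gives $\sigma_{j+2}(v_u+\epsilon)\ge\sigma_j(z+h)$. Therefore
\[
\psi(v_u+\epsilon)\le\prod_{j<k-1}\Big(\frac{\alpha}{\sigma_j(z+h)}\Big)^{1/2}\ \prod_{j=k-1}^{2k-2}\frac{\alpha}{\sigma_j(z+h)} .
\]
By Lemma~\ref{lem:integral} with $k-1$ and $\epsilon/8$, the integral over $z$ is at most $CL^k\alpha^{(3k-1)/2}$. Integrating over $a$ and $b$ and using \eqref{eq:slopes} proves the second bound in \eqref{eq:two}. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Let $d=2k$ and $\delta=\alpha+\epsilon$, and call the two agents $1$ and $2$. The constant estimate $0$ succeeds with probability at least $c\alpha^{d+1}$. This proves \eqref{eq:lower} when $\delta$ is bounded below, so we assume that $\delta$ is smaller than a suitable constant.

\medskip
$\bullet$ \textit{Step 1: Product Structure of a Transcript}

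Suppose that $D$ and $D'$ are conditionally independent given some information. They remain so after revealing a function of that information and of just one of $D,D'$. By induction and martingale convergence, the same holds for a sequence of such revelations. We apply this to the messages in their order, counting silence as a message.

First, the data of agent $i$ (its objective and private source) are independent of all other agents' data, given the view of the $1$-eavesdropper. This adversary therefore has the same posterior for $p_i$ as the full-view adversary.

Second, let $\mathcal F$ consist of the public source, all messages, and the data of agents $3,\dots,N$. Given $\mathcal F$, the data of agents $1$ and $2$ are independent. Put $a=p_1+\sum_{j\ge3}p_j$ and $b=p_2$, so that $a+b=Nf$. Let $\mu_A,\mu_B$ be their conditional laws, with compact supports $A,B$. Let $\mu_A^*$ and $\mu_B^*$ be the suprema of the masses that these laws give to $\|\cdot\|_1$-balls of radius $\alpha$. Since $\mathcal F$ is part of the full view for either target,
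\begin{equation}\label{eq:posterior}
\beta_1(\alpha)+\beta_2(\alpha)\ge\mathbb E[\mu_A^*+\mu_B^*].
\end{equation}

Given $\mathcal F$, the triple $(b,\hat x_2,N\hat f_2)$ is independent of $a$, and its compact support projects onto $B$. The conditions \eqref{eq:accurate} are closed, so they hold on the product of the supports. Thus, for almost every $\mathcal F$, each $b\in B$ has a pair $(x_b,t_b)$ such that
\begin{equation}\label{eq:output}
|\min(a+b)-t_b|\le N\epsilon,\qquad (a+b)(x_b)\le\min(a+b)+N\epsilon\qquad\text{for all }a\in A .
\end{equation}
The same holds with $A$ and $B$ exchanged. In particular, $\min(a+b)$ varies by at most $4N\epsilon$ on $A\times B$.

\medskip
$\bullet$ \textit{Step 2: Near Ties}

Fix distinct $\xi_1,\dots,\xi_k\in(-1,1)$, and let $F_0$ be a small positive multiple of $\prod_j(x-\xi_j)^2$. Choose short disjoint closed intervals $I_j\subset X$, centered at the $\xi_j$, on which $F_0''>0$. By uniqueness of Hermite interpolation and by continuity, they can be taken so short that, for every $J\subseteq\{1,\dots,k\}$ and all $y_j,\bar y_j\in I_j$,
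\begin{equation}\label{eq:hermite}
\|z\|_1\le C\max\Big\{\max_{j\le k}|z(y_j)|,\ \max_{j\in J}|z'(\bar y_j)|\Big\}\qquad\text{for all }z\in\cP_{k-1+|J|}.
\end{equation}

Let $\mathcal O$ be a small closed ball about $F_0$ in $\cP_d$. Every $F\in\mathcal O$ has $F''\ge c$ on $I_j$, attains its minimum $\phi_j(F)$ over $I_j$ at an interior point $x_j(F)$, and exceeds $\min F+c$ outside $\bigcup_jI_j$. Define
\[
\mathcal T=\{F\in\mathcal O:\ 2N\delta\le\phi_j(F)-\phi_1(F)\le3N\delta\text{ for }2\le j\le k\}.
\]
The functions $\phi_j$ are smooth and vanish at $F_0$. Their differentials there, $z\mapsto z(\xi_j)$, are linearly independent. The density of $Nf$ is bounded below on $\mathcal O$. Hence
\begin{equation}\label{eq:tie}
\Pr\{Nf\in\mathcal T\}\ge c\,\delta^{k-1}.
\end{equation}
If $F\in\mathcal T$ and $F(x)\le\min F+N\epsilon$, then $x\in I_1$ and $|x-x_1(F)|\le C\sqrt\epsilon$. Consequently,
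\begin{equation}\label{eq:winner}
|F'(x)|\le C\sqrt\epsilon .
\end{equation}

\medskip
$\bullet$ \textit{Step 3: Contact Sets}

Fix $\mathcal F$. For $a\in A$ and $2\le j\le k$, let
\[
Z_j(a)=\{x\in I_j:\ a(x)\le\tilde a(x)+7N\delta\text{ for all }\tilde a\in A\}.
\]
Define $Z_j(b)$ in the same way from $B$. Suppose that $a+b\in\mathcal T$ and $x=x_j(a+b)$. For each $\tilde a\in A$,
\[
(\tilde a+b)(x)\ge\min(a+b)-4N\epsilon\ge(a+b)(x)-7N\delta .
\]
By this and its symmetric counterpart,
\begin{equation}\label{eq:contact}
x_j(a+b)\in Z_j(a)\cap Z_j(b).
\end{equation}

Let $n_j(a)$ be the least integer $n\ge0$ with $\diam Z_j(a)\le2^n\sqrt\delta$, where $\diam\emptyset=0$. Put $n(a)=\sum_{j=2}^kn_j(a)$, and define $n_j(b)$ and $n(b)$ likewise. These functions are Borel, because the diameters are upper semicontinuous. For $b\in B$, put
\[
A(b)=\{a\in A:\ a+b\in\mathcal T,\ n(a)\ge n(b)\}.
\]
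In Step~4 we show that $A(b)$ is covered by at most
\begin{equation}\label{eq:cover}
\mathcal N=CL^{k-1}\,\delta^{k+(k-1)/2}\,(\alpha+\sqrt\epsilon)\,\alpha^{-(d+1)}
\end{equation}
balls of radius $\alpha$. By symmetry, the same holds with $a$ and $b$ exchanged. Every pair has $n(a)\ge n(b)$ or $n(b)\ge n(a)$, so
\[
(\mu_A\otimes\mu_B)\{a+b\in\mathcal T\}\le\mathcal N(\mu_A^*+\mu_B^*).
\]
Taking expectations and using \eqref{eq:posterior} and \eqref{eq:tie} gives
\[
\beta_1(\alpha)+\beta_2(\alpha)\ge c\,\delta^{k-1}/\mathcal N\ge c\,L^{-(k-1)}\Gamma_d(\alpha,\epsilon),
\]
which is \eqref{eq:lower}.

\medskip
$\bullet$ \textit{Step 4: Proof of the Covering Bound}

Fix $b$. There are at most $CL^{k-1}$ possible vectors $(n_2(a),\dots,n_k(a))$. Fix one of them, $(n_2,\dots,n_k)$, with $\sum_jn_j\ge n(b)$, and consider the members of $A(b)$ with this vector. Put $l_j=2^{n_j}\sqrt\delta$, so that $l_j\le4$. Cut $I_j$ into cells of length $l_j/8$, the last possibly shorter. For each $j\ge2$, record the following cells.
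\begin{itemize}
\item If $n_j=0$, record the cell containing $x_j(a+b)$.
\item If $n_j\ge1$, record the cells containing the least and the greatest point of $Z_j(a)$. Since $l_j/2<\diam Z_j(a)\le l_j$, their distance is between $l_j/4$ and $l_j$.
\end{itemize}
Polynomials with equal records form a \emph{class}. By \eqref{eq:contact}, each recorded cell is within $l_j$ of $Z_j(b)$, a set of diameter at most $2^{n_j(b)}\sqrt\delta$. A second cell has boundedly many positions given the first. There are thus at most $C2^{n_j(b)}$ records for each $j$, and at most $C2^{n(b)}$ classes.

Set $\gamma_1=\alpha+\sqrt\epsilon$ and $\gamma_j=\delta/l_j=2^{-n_j}\sqrt\delta$ for $j\ge2$. All $\gamma_j$ are at least $\delta/4$. Let $a,\tilde a$ lie in one class, and put $z=a-\tilde a$. We claim that for every $j\le k$ there are $y_j,\bar y_j\in I_j$ with
\begin{equation}\label{eq:small}
|z(y_j)|\le C\delta,\qquad |z'(\bar y_j)|\le C\gamma_j .
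\end{equation}

For $j=1$, take $y_1=\bar y_1=x_b$ and use \eqref{eq:output} and \eqref{eq:winner}.

For $j\ge2$, each recorded cell contains a point of $Z_j(a)$, where $z\le7N\delta$. It also contains a point of $Z_j(\tilde a)$, where $z\ge-7N\delta$. By continuity, it contains a point where $|z|\le7N\delta$. If $n_j\ge1$, two such points are at least $l_j/4$ apart, and the mean value theorem supplies $\bar y_j$. If $n_j=0$, take $\bar y_j=x_j(a+b)$. This point is within $\sqrt\delta$ of the critical point $x_j(\tilde a+b)$, so $|z'(\bar y_j)|=|(\tilde a+b)'(\bar y_j)|\le C\sqrt\delta$. This proves \eqref{eq:small}.

Let $O$ be the open $\alpha$-neighborhood of a class. Since $\alpha\le\delta\le4\gamma_j$, \eqref{eq:small} also holds, with a larger $C$, for the difference $z$ of any two points of $O$. Order the $\gamma_j$ as $\gamma_{(1)}\le\dots\le\gamma_{(k)}$. Suppose that the two points have the same coefficients in all degrees above $r$, so that $z\in\cP_r$.
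\begin{itemize}
\item If $r<k$, then \eqref{eq:hermite} with $J=\emptyset$ gives $\|z\|_1\le C\delta$.
\item If $r=k-1+t$ with $1\le t\le k$, let $J$ index the $t$ smallest $\gamma_j$. Then \eqref{eq:hermite} gives $\|z\|_1\le C\gamma_{(t)}$.
\item If $r=2k$, then $\|z\|_1\le C$, because $A(b)\subseteq\mathcal O-b$.
\end{itemize}
These bounds limit the range of the coefficient of $x^r$ on $O$ once the higher coefficients are fixed. Integrating over the coefficients in increasing order of degree gives
\[
\vol(O)\le C\delta^k\prod_{j=1}^k\gamma_j\le C\delta^{k+(k-1)/2}(\alpha+\sqrt\epsilon)\,2^{-n(b)} .
\]
A maximal $\alpha$-separated subset of the class has at most $C\vol(O)/\alpha^{d+1}$ points, and the $\alpha$-balls about them cover the class. Multiplying by the $C2^{n(b)}$ classes and the $CL^{k-1}$ vectors proves \eqref{eq:cover}. \qed

\section{Proof of Corollary~\ref{cor:masks}}\label{app:masks}
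Condition on which messages are intercepted. With probability $p^K$, no mask entering agent $i$ is missed. In that case give the adversary all masks. They translate the proxies by known polynomials, so Theorem~\ref{thm:privacy} applies.

Otherwise, a mask $r$ from some agent $j\ne i$ is missed. Let $u_i,u_j$ be the parts of $p_i,p_j$ of orders $0,\dots,d$. Give the adversary all other masks, all noise variables, all degrees, and all proxy coefficients except those of $u_i$ and $u_j$. Its view is then a function of $u_i+r$ and $u_j-r$. The conditional density of $(u_i,u_i+r,u_j-r)$ is at most $C\rho^2$, and the last two components range over cubes of side $4$. For each value of these two, a successful $u_i$ lies in a ball of volume $C\alpha^{d+1}$. The success probability is thus at most $C\rho^2\alpha^{d+1}$.

For the converse, the $p$-eavesdropper obtains the view of the $1$-eavesdropper with probability at least $p^T$, independently of the run. Combine Theorem~\ref{thm:converse} with the constant estimate $0$. \qed

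\section{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}
We use the notation of Appendix~\ref{app:accuracy}. Stage $0$ starts with $\Delta\le2\max_i\|f_i\|_\infty+1$, so it takes a bounded number of epochs.

Let $s\ge1$. At the end of stage $s-1$ we have $\Delta\le2\eta w^{s-1}$. Since $y_i\ge\lambda$, adding $\tilde p_i^s-\tilde p_i^{s-1}$ changes $r_i$ by at most $\eta(w^s+w^{s-1})/\lambda$. By Lemma~\ref{lem:envelope} and $w^0=1$,
\[
w^{s-1}\le2(v+\delta_{s-1})\le4(v+\delta_s)\le8w^s .
\]
Hence stage $s$ starts with $\Delta\le(16+18/\lambda)\eta w^s$. Each epoch multiplies $\Delta$ by at most $1-\lambda^2$, so the stage ends after a number of epochs that depends only on $\lambda$.

There are $S+1=O(\log(1/\epsilon))$ stages. In each, an agent solves $O(m+1)$ problems for \eqref{eq:leja}, boundedly many per epoch for its vote, and one for $x^s$. All transmitted polynomials have degree at most $m$, so a message carries at most $m+1$ coefficients and one weight. \qed

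\end{document}
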